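# Risk of the uniform-prior Bayes estimator of many ordered normal means

Claude

*Autonomous unpublished manuscript*

**Abstract**

Let $X\sim\mathcal N_p(\theta,I_p)$ with $\theta_1\le\dots\le\theta_p$. The posterior mean under the uniform prior on this cone is known to have quadratic risk at most $p$. This paper determines how large the risk actually is. The estimator fluctuates around a point $\theta^\circ$ obtained from $\theta$ by a logarithmic barrier, and an explicit expression in $\theta^\circ$ gives the risk up to absolute constants for all $p\ge2$ and all ordered $\theta$. If $p\to\infty$ and the largest gap between consecutive means tends to zero, the risk is asymptotic to $\|\theta^\circ-\theta\|^2+(\theta_p-\theta_1)/4$. The infimum of the risk over the cone is asymptotic to $\frac34(2\pi)^{2/3}p^{1/3}$. When the empirical distribution of the means converges in quadratic Wasserstein distance, the estimator is inconsistent: it performs one implicit step of the heat equation on the limit. Its James–Stein modification, due to Tsukuma and Kubokawa, is then consistent if and only if the limit is a centered normal distribution, possibly degenerate.

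*AMS subject classification:* primary 62C10, 62F30; secondary 62G08

*Keywords:* Generalized Bayes estimator; Isotonic regression; Logarithmic barrier; Polyhedral convex cone; Shrinkage estimation; Simple order restriction

## 1. Introduction

The uniform prior over a restricted parameter space has good decision-theoretic credentials. Katz [9] treated a nonnegative normal mean, and Hartigan [7] proved that the uniform prior on a convex set improves on the unrestricted estimator. Tsukuma and Kubokawa [12] showed that on a polyhedral convex cone the resulting estimator is minimax, and that a James–Stein factor improves it in three or more dimensions. Marchand and Strawderman [10] gave a general minimax theory for such restrictions. These results do not say how large the risk is at a given parameter in high dimensions. For the restricted maximum likelihood (REML) estimator, that question is well understood; see Zhang [13] and Chatterjee [5].

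Let $X=\theta+Z$ with $Z\sim\mathcal N_p(0,I_p)$, and let $R(\theta,\delta)=E\|\delta(X)-\theta\|^2$. Consider the cone

$$P=\{\xi: A\xi\ge0\},$$

where $A$ is a $q\times p$ matrix of rank $q\ge1$ with rows $a_j^\top$. Up to translation, these are the cones of [12]. Our main case is the simple order

$$\mathcal M=\{\xi:\xi_1\le\dots\le\xi_p\}.$$

The generalized Bayes estimator and its shrinkage version (for $p\ge3$) are

$$\delta^{\rm GB}(x)=\frac{\int_P\xi e^{-\|\xi-x\|^2/2}\,d\xi}{\int_Pe^{-\|\xi-x\|^2/2}\,d\xi},\qquad 
\delta^{\rm SH}=\Big(1-\frac{p-2}{\|\delta^{\rm GB}\|^2}\Big)\delta^{\rm GB}.$$

The REML estimator $\delta^{\rm ML}$ is the projection of $X$ onto the cone.

Tsukuma and Kubokawa expressed the risk of $\delta^{\rm GB}$ on $\mathcal M$ through ratios of multiple integrals, and found that it equals $p$ at constant vectors. They also noted that $\delta^{\rm GB}$ separates the values that $\delta^{\rm ML}$ pools, and that it often has the smaller risk in simulations with $p=3$. We ask what this separation does when there are many means. What does $\delta^{\rm GB}$ estimate, how small can its risk be, and when does the James–Stein factor repair it?

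The answers are given in terms of the barrier map

$$x^\circ=\operatorname*{argmin}_{\xi:\,A\xi>0}\Big\{\frac12\|\xi-x\|^2-\sum_{j=1}^q\log a_j^\top\xi\Big\}.\tag{1.1}$$

Section 2 bounds the distance from $\delta^{\rm GB}(X)$ to $\theta^\circ$ for every cone $P$. Section 3 proves that, for the simple order,

$$R(\theta,\delta^{\rm GB})\asymp\|\theta^\circ-\theta\|^2+\frac14\sum_{j=1}^{p-1}\min(1,\theta^\circ_{j+1}-\theta^\circ_j)$$

uniformly in $p\ge2$ and $\theta\in\mathcal M$. The ratio of the two sides tends to one if $p\to\infty$ and the largest gap of $\theta$ tends to zero.

Section 4 treats ordered means with a limiting profile in $L^2$. The limit of $\delta^{\rm GB}$ is one step of the scheme of Jordan, Kinderlehrer and Otto [8], and $\delta^{\rm SH}$ undoes this step exactly for centered normal profiles. Section 5 finds the least risk on $\mathcal M$, with its asymptotic constant. It also shows that, for linear trends, the comparison with $\delta^{\rm ML}$ reverses when $\theta_p-\theta_1$ is of order $p^{2/5}$. Three deterministic lemmas are proved in Appendix A.

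We close this section with the nearest related work. Gelman [6] observed that uniform priors under shape restrictions become very informative as the dimension grows. Zhou et al. [14] proved that certain truncated normal priors move mass away from the boundary. Approximation by exponential variables at the minimizer of a logarithmic barrier was used for volumes of polytopes by Barvinok and Hartigan [1] and Barvinok and Rudelson [2]. Discretizations of the scheme in [8] similar to (1.1) are familiar in numerical analysis [11]. To our knowledge, the risk formulas below are new.

Throughout, $c$ and $C$ are positive absolute constants that may change from line to line. We write $a\asymp b$ for $cb\le a\le Cb$, and $a\sim b$ for $a/b\to1$. The coordinate vectors are denoted by $e_i$.

## 2. Approximation

In this section $P$ is general, $\theta\in\mathbb R^p$ is arbitrary, and $\delta=\delta^{\rm GB}$. Put

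$$\lambda_j=1/a_j^\top\theta^\circ,\quad \Lambda=\operatorname{diag}(\lambda),\quad H=A^\top\Lambda^2A,\quad S=(I+H)^{-1},\quad N=\operatorname{tr}S.$$

The objective in (1.1) is strictly convex, and $\theta^\circ$ is characterized among interior points of $P$ by

$$\theta^\circ=\theta+A^\top\lambda.\tag{2.1}$$

Let $\xi$ have the posterior distribution given $x$. Its covariance $\Sigma(x)$ is the Jacobian of $\delta$, and $0\le\Sigma\le I$ by the Brascamp–Lieb inequality [4]; see also [12, Lemma 3.4]. Let $d_j(x)$ be the posterior mean of $a_j^\top\xi$, let $\gamma_j(x)$ be its posterior density at $0+$, and put $\varepsilon_j=1-\gamma_jd_j$.

**Lemma 2.1.** *We have $0\le\varepsilon_j\le1$ and*

$$\delta(x)=x+A^\top\gamma(x),\qquad \operatorname{tr}\Sigma+\delta^\top(\delta-x)=p,\qquad \sum_j\varepsilon_j\le\operatorname{tr}\Sigma.\tag{2.2}$$

*Moreover, $E[(a_j^\top\xi)^2\mid x]\le2d_j^2$, and $\log d_j$ is $1$-Lipschitz.*

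**Proof.** As in [7,12], we use the divergence theorem. Integrating the gradient of $e^{-\|\xi-x\|^2/2}$ over $P$ gives the first identity. The field $\xi e^{-\|\xi-x\|^2/2}$ has no flux through $\partial P$, so $E[\xi^\top(\xi-x)\mid x]=p$. This is the second identity. Together they give $\sum_j\varepsilon_j=\operatorname{tr}\Sigma-(p-q)$.

The variable $a_j^\top\xi$ has a log-concave density on $[0,\infty)$, and hence a log-concave survival function $G$. Thus $G(t)\le e^{-\gamma_jt}$ and $G(s+t)\le G(s)G(t)$. Integration gives $\gamma_jd_j\le1$ and the second moment bound. Finally,

$$\|\nabla d_j\|^2=a_j^\top\Sigma^2a_j\le a_j^\top\Sigma a_j\le d_j^2.\qquad\square$$

Evaluate these quantities at $X$ and define

$$h=\delta(X)-\theta^\circ,\quad u_j=\lambda_jd_j,\quad v_j=\gamma_j/\lambda_j,\quad s_j=\sqrt{u_jv_j},\quad Q_j=(\sqrt{u_j}-\sqrt{v_j})^2.$$

By (2.1) and (2.2),

$$h=Z+A^\top\Lambda(v-\mathbf1),\qquad \Lambda Ah=u-\mathbf1.\tag{2.3}$$

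Since $s_j^2=1-\varepsilon_j$, we also have

$$\begin{gathered}0\le1-s_j\le\varepsilon_j,\qquad u_j+v_j=2s_j+Q_j\le2+Q_j,\\ |u_j-s_j|=\sqrt{u_jQ_j},\qquad |v_j-s_j|=\sqrt{v_jQ_j}.\end{gathered}\tag{2.4}$$

Take the inner product of the first equation in (2.3) with $h$. As $(u_j-1)(v_j-1)=(1-s_j)^2-Q_j$, this gives

$$\|h\|^2+\sum_jQ_j=Z^\top h+\sum_j(1-s_j)^2.\tag{2.5}$$

The identity holds pointwise. Choosing $\theta=x$ and $Z=0$, we obtain

$$\|\delta(x)-x^\circ\|^2\le\sum_j\varepsilon_j(x)^2\qquad(x\in\mathbb R^p).\tag{2.6}$$

We shall use the Gaussian concentration inequality $Ee^{\varphi(Z)}\le e^{E\varphi(Z)+a^2/2}$ for $a$-Lipschitz $\varphi$. With Jensen's inequality, it implies

$$(Ee^{2\varphi(Z)})^{1/2}\le e^{a^2}Ee^{\varphi(Z)}.\tag{2.7}$$

**Theorem 2.1.** *For every $A$ of full row rank and every $\theta\in\mathbb R^p$,*

$$E\|\delta^{\rm GB}(X)-\theta^\circ\|^2+\sum_jE(Q_j+\varepsilon_j)\le CN.$$

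**Proof.** By Stein's identity, $\tau:=EZ^\top h=E\operatorname{tr}\Sigma\le p$. From (2.2) and (2.5),

$$\sum_jE\varepsilon_j\le\tau,\qquad E\|h\|^2+\sum_jEQ_j\le2\tau.$$

It remains to show that $\tau\le CN$. For $0<\kappa\le1$, put

$$S_\kappa=(I+\kappa^2H)^{-1},\qquad w=\kappa^2\Lambda AS_\kappa Z,$$

so that $Z=S_\kappa Z+A^\top\Lambda w$. The nonzero eigenvalues of $\operatorname{Cov}(w)$ are $\kappa^4\mu/(1+\kappa^2\mu)^2$, where $\mu$ runs over those of $H$. Hence

$$Ew_j^2\le\kappa^2/4,\qquad \sum_jEw_j^2\le N.\tag{2.8}$$

Also $\operatorname{tr}S_\kappa^2\le N/\kappa^2$. By (2.3), $Z^\top h=(S_\kappa Z)^\top h+w^\top(u-\mathbf1)$. Splitting $u_j-1$ at $s_j$ and using (2.4) and the Cauchy–Schwarz inequality, we get

$$\tau\le\kappa^{-1}\sqrt{2N\tau}+\sqrt{N\tau}+\Big(2\tau\sum_jEw_j^2u_j\Big)^{1/2}.$$

Since $\log u_j$ is $1$-Lipschitz, (2.7) yields $Ew_j^2u_j\le\sqrt3\,e\,Ew_j^2\,Eu_j$. Therefore

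$$\sum_jEw_j^2u_j\le5\sum_jEw_j^2\,(2+EQ_j)\le10N+\tfrac52\kappa^2\tau.$$

With $\kappa=1/4$ we obtain $\tau\le C\sqrt{N\tau}+(\sqrt5/4)\tau$, so $\tau\le CN$. $\square$

The next result identifies the fluctuation about $\theta^\circ$. Put $\sigma_j=\lambda_j\|Sa_j\|$. The case $\kappa=1$ of (2.8) gives $\sigma_j\le1/2$ and $\sum_j\sigma_j^2\le N$.

**Theorem 2.2.** *Under the assumptions of Theorem 2.1,*

$$E\|\delta^{\rm GB}(X)-\theta^\circ-SZ\|^2\le C\sum_j(E\varepsilon_j^2+\sigma_j^4).$$

**Proof.** By (2.6), it suffices to bound $E\|X^\circ-\theta^\circ-SZ\|^2$. Let $w=\Lambda ASZ$, so that $w_j\sim\mathcal N(0,\sigma_j^2)$, and let $\rho_j=\log(\lambda_ja_j^\top X^\circ)$.

Differentiating (2.1) shows that the Jacobian of the barrier map at $\theta$ is $S$. The bound $\sigma_j\le1/2$ holds at every base point, so $\rho_j$ is a $1/2$-Lipschitz function of $Z$.

The vector $b=X^\circ-\theta^\circ-SZ$ satisfies

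$$b=A^\top\Lambda(e^{-\rho}-\mathbf1+w),\qquad \Lambda Ab=e^\rho-\mathbf1-w,$$

with exponentials taken coordinatewise. Thus $\|b\|^2=\sum_j\Xi_j$, where

$$\Xi_j=2-w_j^2-2\cosh\rho_j+2w_j\sinh\rho_j.$$

Stein's identity gives $Ew_j\sinh\rho_j\le\frac14E\cosh\rho_j$. Hence $E\Xi_j\le0$ if $E\cosh\rho_j\ge4/3$.

Otherwise, (2.7) gives $E\cosh^2\rho_j\le C$. For $|w_j|\le1$, the inequality $\cosh\rho_j-w_j\sinh\rho_j\ge(1-w_j^2)^{1/2}$ implies $\Xi_j\le w_j^4$. For $|w_j|>1$, we have $\Xi_j\le3w_j^4\cosh\rho_j$. The Cauchy–Schwarz inequality now gives $E\Xi_j\le C\sigma_j^4$. $\square$

**Remark 2.1.** The posterior is unchanged if $X$ is replaced by $\theta^\circ+Z$ and the uniform prior by the density $\exp(-\lambda^\top A\xi)$ on $P$. The vector $\theta^\circ+SZ$ is the posterior mean obtained when these exponential factors are replaced by normal ones with the same means and variances. This is the connection with [1,2].

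## 3. Risk formula

From now on $p\ge2$, $P=\mathcal M$, $a_j=e_{j+1}-e_j$ and $\theta\in\mathcal M$. Set $\lambda_0=\lambda_p=\gamma_0=\gamma_p=0$. Then (2.1) gives

$$\theta_i^\circ-\theta_i=\lambda_{i-1}-\lambda_i,\qquad 
\lambda_{j+1}-2\lambda_j+\lambda_{j-1}=\theta_{j+1}-\theta_j-\frac1{\lambda_j}.\tag{3.1}$$

Write $R=R(\theta,\delta^{\rm GB})$ and define

$$B=\|\theta^\circ-\theta\|^2=\sum_{i=1}^p(\lambda_i-\lambda_{i-1})^2,\qquad L=\sum_{j=1}^{p-1}\min(1,\lambda_j^{-1}),\qquad F=B+\frac L4.$$

The terms involving $\lambda_1$ show that $F\ge1/4$. Since $\lambda^\top A\theta^\circ=p-1$,

$$B=p-1-\sum_j\lambda_j(\theta_{j+1}-\theta_j)\le p-1.\tag{3.2}$$

For $K\ge1$, let $n_K=\#\{0\le j\le p:\lambda_j<K\}$. Then $n_K\le2+KL$. The constants $K$ and $K'$ asserted to exist below do not depend on $p$ or $\theta$.

**Lemma 3.1.** (i) *For $K\ge2$, $N\le C(1+KL+K^{-1/2}B)$. In particular, $N\le CF$.*

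(ii) *For every $\eta>0$ there is $K$ such that $|\operatorname{tr}S^2-L/4|\le\eta F+Cn_K$.*

**Lemma 3.2.** *Let $1\le j<p$.*

(i) *If $m$ is an integer with $1\le m\le\lambda_j$, and $|\lambda_k-\lambda_j|\le\lambda_j/2$ for $j\le k\le\min(p,j+m)$, then $\sigma_j^2\le9/m$.*

(ii) *The $\ell^1$ norm of $\lambda_jSa_j$ is at most $72(1+\sqrt B)$.*

These two lemmas are proved in Appendix A. The next one shows that most small gaps have a nearly exponential posterior, in the sense that $\varepsilon_j$ is small.

**Lemma 3.3.** *For every $\eta>0$ there is $K$ such that $\sum_j(E\varepsilon_j^2+\sigma_j^4)\le\eta F+2n_K$.*

**Proof.** Fix an integer $m\ge2$, and suppose that $j+m\le p$. In the posterior, condition on all coordinates other than $\xi_{j+1},\dots,\xi_{j+m-1}$. Put

$$W=\xi_{j+m}-\xi_j,\qquad \omega=W\sum_{j<i<j+m}(|\xi_j-x_i|+W).$$

The conditional density is at least $e^{-\omega}$ times that of uniform order statistics on $[\xi_j,\xi_{j+m}]$. For these order statistics, the first gap has mean $W/m$ and density $(m-1)/W$ at zero. The Cauchy–Schwarz and Jensen inequalities give

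$$\gamma_jd_j\ge E\Big[\frac{m-1}We^{-\omega}\Bigm|x\Big]\,E\Big[\frac Wme^{-\omega}\Bigm|x\Big]\ge\Big(1-\frac1m\Big)e^{-2E[\omega\mid x]}.$$

Let $D=d_j+\dots+d_{j+m-1}$. Lemma 2.1 gives $E[W^2\mid x]\le2D^2$. Since $\Sigma\le I$, it follows that

$$\varepsilon_j\le\frac1m+CD\sum_{j<i<j+m}(1+D+|\delta_i-x_i|).\tag{3.3}$$

Take $K\ge\max(4m,256)$. Call $j$ regular if

$$\lambda_j\ge K\quad\text{and}\quad\sum_{j<i\le\min(p,j+m)}(\lambda_i-\lambda_{i-1})^2\le K.$$

At most $n_K+mB/K$ indices are irregular. For regular $j$, we have $|\lambda_k-\lambda_j|\le\sqrt{mK}\le\lambda_j/2$ throughout this window. Thus $j+m<p$, and $\sigma_j^2\le9/m$ by Lemma 3.2.

For regular $j$, let $\mathcal G_j$ be the event that

$$u_k\le K^{1/4},\qquad |h_k|\le K^{1/2},\qquad |Z_k|\le\lambda_j^{1/2}\qquad(j\le k<j+m).$$

On $\mathcal G_j$ we have $D\le2mK^{1/4}/\lambda_j$, and $|\delta_i-X_i|\le3\lambda_j^{1/2}$ for $j<i<j+m$. If $K$ is large in terms of $m$, then (3.3) gives $\varepsilon_j\le2/m$ on $\mathcal G_j$. By (2.4) and Markov's inequality,

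$$\Pr(\mathcal G_j^c)\le\sum_{j\le k<j+m}\big(2K^{-1/4}EQ_k+K^{-1}Eh_k^2+3\lambda_j^{-2}\big).$$

By Theorem 2.1 and Lemma 3.1, these probabilities sum over regular $j$ to at most $CmK^{-1/4}F$. Since $\sum_j(E\varepsilon_j+\sigma_j^2)\le CF$, we conclude that

$$\sum_j(E\varepsilon_j^2+\sigma_j^4)\le CF/m+CmK^{-1/4}F+2n_K.$$

Choose first $m$ and then $K$ large. $\square$

Large gaps are controlled by the risk itself.

**Lemma 3.4.** *For every $\eta>0$ and $K\ge1$ there is $K'$ such that $n_K\le\eta F+K'R$.*

**Proof.** For $1\le j\le p-m$, (2.2) gives $\gamma_j-\gamma_{j+m}=\sum_i(\delta_i-\theta_i-Z_i)$, where sums over $i$ run from $j+1$ to $j+m$. Both $\gamma_j$ and $\gamma_{j+m}$ are nonnegative, so

$$\gamma_j\ge\Big(-\sum_iZ_i\Big)_+-\sum_i|\delta_i-\theta_i|.$$

If $\lambda_j<K$, then $\gamma_j\le K(2+Q_j)$ by (2.4). Hence

$$K(2+EQ_j)\ge\sqrt{m/(2\pi)}-1-m\sum_iE(\delta_i-\theta_i)^2.$$

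Given $M\ge1$, choose $m$ with $\sqrt{m/(2\pi)}\ge M+2K+1$. Summing over these $j$ gives

$$M(n_K-m-1)\le CKF+m^2R.$$

Also $R\ge1$, because $\mathbf1^\top\delta=\mathbf1^\top X$. Taking $M$ large proves the lemma. $\square$

**Theorem 3.1.** *Under the simple order restriction, the following statements hold.*

(i) *$cF\le R(\theta,\delta^{\rm GB})\le CF$ for all $p\ge2$ and $\theta\in\mathcal M$.*

(ii) *For every $\eta>0$ there is $K$ such that $|R(\theta,\delta^{\rm GB})-F|\le\eta F+Kn_K$ for all $p\ge2$ and $\theta\in\mathcal M$.*

(iii) *If $p\to\infty$, $\theta\in\mathcal M$ and $\max_j(\theta_{j+1}-\theta_j)\to0$, then*

$$R(\theta,\delta^{\rm GB})\sim\|\theta^\circ-\theta\|^2+\frac{\theta_p-\theta_1}4.$$

**Proof.** Theorem 2.1 and Lemma 3.1 give $R\le2B+CN\le CF$. Moreover,

$$E\|\theta^\circ+SZ-\theta\|^2=B+\operatorname{tr}S^2\le CF.$$

Theorem 2.2, Lemma 3.3 and the triangle inequality in $L^2$ therefore imply

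$$|R-B-\operatorname{tr}S^2|\le C\sqrt{F(\eta F+n_K)}\le C\eta^{1/2}F+C\eta^{-1/2}n_K.$$

Together with Lemma 3.1(ii), this proves (ii) after renaming $\eta$ and enlarging $K$.

Apply (ii) with $\eta=1/4$, and then Lemma 3.4 with $\eta=1/(4K)$. We get $R\ge F/2-KK'R$, which completes (i).

For (iii), note first that $\lambda_j\le\sqrt{pB}$. Thus $L\ge(p-1)\min\{1,(pB)^{-1/2}\}$, and so $F\to\infty$.

Fix $K$. Eventually all gaps of $\theta$ are at most $1/(2K)$. By (3.1), the second difference of $\lambda$ is then at most $-1/(2K)$ at each $1\le j<p$ with $\lambda_j<K$. By concavity, every maximal run of indices with $\lambda_j<K$ contains $0$ or $p$. If a run contains $j-k,\dots,j+k$, then

$$-2K<\lambda_{j-k}-2\lambda_j+\lambda_{j+k}\le-k^2/(2K),$$

so $k<2K$. Consequently $n_K\le8K+4$ for large $p$, and (ii) gives $R\sim F$.

Finally, $\sum_j\lambda_j^{-1}=\theta_p^\circ-\theta_1^\circ=\theta_p-\theta_1+O(\sqrt B)$. The truncation in $L$ affects at most $n_1=O(1)$ terms, each of size $O(1+\sqrt B)$. Hence $L=\theta_p-\theta_1+o(F)$. $\square$

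## 4. Inconsistency

Identify $\theta\in\mathcal M$ with the step function $f_p(t)=\theta_{\lceil pt\rceil}$ on $(0,1)$. In this section we assume that

$$f_p\to f\quad\text{in }L^2(0,1).\tag{4.1}$$

Equivalently, the empirical distribution of the means converges in the Wasserstein distance $W_2$ to the law $\nu$ with quantile function $f$. An estimator is called consistent if its risk is $o(p)$. Norms and inner products of functions are those of $L^2(0,1)$.

For nondecreasing $g\in L^2(0,1)$, with almost everywhere derivative $g'$, put

$$\mathcal J(g)=\frac12\|g-f\|^2-\int_0^1\log g'.$$

This is well defined in $(-\infty,\infty]$, since $\int t(1-t)g'(t)\,dt<\infty$. If $\mu$ is the law with quantile function $g$, then $\mathcal J(g)=\frac12W_2^2(\mu,\nu)+\int\mu\log\mu$. Minimizing it is the implicit step of length one for the heat equation in [8].

**Theorem 4.1.** *Assume (4.1). Then $\mathcal J$ has a unique minimizer $f^\circ$. The step function of $\delta^{\rm GB}(X)$ converges to $f^\circ$ in $L^2(0,1)$ in mean square, and*

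$$p^{-1}R(\theta,\delta^{\rm GB})\to\|f^\circ-f\|^2>0.$$

**Proof.** Let $\ell_p$ be the piecewise linear function with $\ell_p(j/p)=\lambda_j/p$. The step function of $\theta^\circ$ is $g_p=f_p-\ell_p'$. By (3.2),

$$\|\ell_p'\|^2=B/p=1-1/p+\langle f_p,\ell_p'\rangle\le1.\tag{4.2}$$

Any subsequence has a further subsequence along which $\ell_p\to\ell\ge0$ uniformly and weakly in $H_0^1(0,1)$. Then $g_p\to g:=f-\ell'$ weakly. By monotonicity, $g$ is nondecreasing and $g_p\to g$ at its continuity points.

The jump of $g_p$ at $j/p$ is $1/\{p\ell_p(j/p)\}$. Fatou's lemma therefore shows that $1/\ell$ is locally integrable on $(0,1)$. As $\ell'=f-g$ is locally bounded, $\ell$ has no zero in $(0,1)$. Passing to the limit in the sums of jumps, we find that $g$ is continuously differentiable with $g'=1/\ell$.

Let $k\in L^2$ be nondecreasing. Integration by parts gives

$$\int\ell k'\le\int\ell\,dk=-\langle\ell',k\rangle,\qquad 1=\int\ell g'=-\langle\ell',g\rangle.\tag{4.3}$$

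The boundary terms vanish because $\ell(t)=o(t^{1/2})$ and $k(t)=O(t^{-1/2})$ at zero, and similarly at one. From $\log k'\le\log g'+\ell k'-1$ and (4.3), we obtain

$$\mathcal J(k)\ge\mathcal J(g)+\tfrac12\|k-g\|^2.$$

Here $\mathcal J(g)$ is finite because $\ell$ is bounded. So $g$ is the unique minimizer $f^\circ$, and the whole sequence converges.

By (4.2) and (4.3), $\|\ell_p'\|^2\to1+\langle f,\ell'\rangle=\|\ell'\|^2$. Hence $g_p\to f^\circ$ strongly, and $\|f^\circ-f\|=\|\ell'\|>0$.

Finally, $L\le2\|\theta^\circ\|=O(\sqrt p)$ and $B\le p$. Lemma 3.1(i), with $K$ arbitrarily large, gives $N=o(p)$. Theorem 2.1 completes the proof. $\square$

Let $\phi$ and $\Phi$ be the standard normal density and distribution function.

**Theorem 4.2.** *Assume (4.1). Then*

$$p^{-1}R(\theta,\delta^{\rm SH})\to\min_{b\in\mathbb R}\|bf^\circ-f\|^2.$$

*The limit is zero if and only if $f=a\Phi^{-1}$ for some $a\ge0$.*

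**Proof.** Write $g=f^\circ$ and $r=\|g\|$. By Theorem 4.1, $p^{-1}\|\delta^{\rm SH}-\theta\|^2$ converges in probability to $\|(1-r^{-2})g-f\|^2$. By (4.3), $\langle g,g-f\rangle=1$. Thus $1-r^{-2}=\langle f,g\rangle/r^2$, which is the minimizing $b$.

To pass to expectations, put $T=\|\delta\|^2$ and $\varphi(T)=(T+\zeta)^{-2}$ with $\zeta>0$. Stein's identity for $\varphi(T)\delta$, together with (2.2), gives

$$E[\varphi(T)(T-p-\theta^\top\delta)]=2E[\varphi'(T)\delta^\top\Sigma\delta]\ge-4E\varphi(T).$$

Therefore $(p-4)E\varphi\le(E\varphi)^{1/2}+\|\theta\|(E\varphi)^{3/4}$. Since $\|\theta\|=O(\sqrt p)$, letting $\zeta\to0$ gives $ET^{-2}=O(p^{-2})$. Also $\|\delta-\theta\|\le\|Z\|+2\sqrt p$, by $\Sigma\le I$, (2.6) and (3.2). The normalized loss is at most $2p^{-1}\|\delta-\theta\|^2+2p/T$, so it is bounded in $L^2$ and its mean converges.

If the limit is zero, then $\ell'=-g/r^2$. As $g'=1/\ell$, the function $\ell$ is proportional to $\exp\{-g^2/(2r^2)\}$. It vanishes at both endpoints, so $g$ maps $(0,1)$ onto $\mathbb R$. The equation $g'=1/\ell$ then forces $g=r\Phi^{-1}$. Hence $f=(r-r^{-1})\Phi^{-1}$, and the coefficient is nonnegative because $f$ is nondecreasing.

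Conversely, let $f=a\Phi^{-1}$, and choose $r\ge1$ with $r-r^{-1}=a$. The functions $g=r\Phi^{-1}$ and $\ell=\phi(\Phi^{-1})/r\in H_0^1$ satisfy $g'=1/\ell$ and $\ell'=f-g$. The argument following (4.3) shows that $g=f^\circ$, so the limit is zero. $\square$

**Remark 4.1.** Under (4.1), the factor proposed in [12] is asymptotically as good as the best scalar multiplier chosen with knowledge of $\theta$. It removes the bias exactly when the heat step only rescales the profile, or when $f=0$.

## 5. Risk comparisons

### 5.1. The least risk

Let $y_p$ be the piecewise linear function with $y_p(j/p)=p^{-2/3}\lambda_j$. The following lemma is proved in Appendix A.

**Lemma 5.1.** *Suppose that $y_p\to y$ uniformly and $y(t)>0$, and let $i=\lceil pt\rceil$. Then $p^{2/3}\|Se_i\|^2$ is bounded, and its lower limit is at least $1/\{4y(t)\}$.*

**Theorem 5.1.** *Under the simple order restriction, as $p\to\infty$,*

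$$\inf_{\theta\in\mathcal M}R(\theta,\delta^{\rm GB})\sim\frac34(2\pi)^{2/3}p^{1/3}.$$

**Proof.** *Step 1: a variational problem.* For nonnegative $y\in H_0^1(0,1)$, put

$$\mathcal I(y)=\int_0^1\Big(y'^2+\frac1{4y}\Big).$$

Suppose that $V=\int1/y<\infty$, and let $x(t)=\int_0^t1/y$. The formula $\rho(x(t))=y(t)$ defines an absolutely continuous probability density on $[0,V]$ that vanishes at the endpoints. Wirtinger's inequality gives

$$\int_0^1y'^2\,dt=4\int_0^V\{(\sqrt\rho)'\}^2\,dx\ge4\pi^2/V^2.$$

Equality holds for $\rho(x)=(2/V)\sin^2(\pi x/V)$, the density of least Fisher information that appears in Bickel [3]. Minimizing $4\pi^2/V^2+V/4$ yields $V^3=32\pi^2$ and $\min\mathcal I=\frac34(2\pi)^{2/3}$. Direct calculation shows that the corresponding $y_*$ is symmetric and concave, with

$$y_*''=-1/(8y_*^2),\qquad y_*(t)\sim(9/16)^{1/3}t^{2/3}\quad(t\to0).$$

*Step 2: the upper bound.* Let $\lambda(x)=p^{2/3}y_*(x/p)$ and $\lambda_j=\lambda(j)$. Define $\theta$, up to an additive constant, by the second equation in (3.1). By (2.1), these $\lambda_j$ are the ones associated with $\theta$. We check that $\theta\in\mathcal M$.

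For large $p$, we have $1/2\le\lambda_1\le1$ and $\lambda_j\ge\lambda_1$ for $1\le j<p$. If $2\le j\le p-2$, concavity gives $\lambda(x)\ge\lambda_j/2$ for $|x-j|\le1$. Since $\lambda''=-1/(8\lambda^2)$, the second difference at $j$ is at least $-1/(2\lambda_j^2)\ge-1/\lambda_j$. At $j=1$ it is at least $-\lambda_1\ge-1/\lambda_1$, and $j=p-1$ is symmetric. Thus $\theta\in\mathcal M$.

For this sequence, $p^{-1/3}F\to\mathcal I(y_*)$, and $n_K=O(1)$ for each $K$. Theorem 3.1(ii) gives $p^{-1/3}R\to\mathcal I(y_*)$.

*Step 3: the lower bound.* Take any sequence of dimensions tending to infinity, and of parameters, along which $p^{-1/3}R$ has a finite limit. By Theorem 3.1(i) and Lemma 3.1, $B+L+N=O(p^{1/3})$. Since $\int y_p'^2=p^{-1/3}B$, we may assume that $y_p\to y\in H_0^1$ uniformly. Fatou's lemma applied to $p^{-1/3}L$ shows that $\int1/y<\infty$, so $y>0$ almost everywhere.

The bias is $A^\top E\gamma$, where $E\gamma_j=\lambda_jEv_j$. By (2.4) and Theorem 2.1,

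$$\sum_jE|v_j-1|\le\sum_jE\big(\varepsilon_j+Q_j+\sqrt{2Q_j}\big)\le C(N+\sqrt{pN})=o(p).$$

The linear interpolant of $p^{-2/3}E\gamma_j$ therefore converges to $y$ in $L^1$. Lower semicontinuity of the Dirichlet integral gives

$$\liminf p^{-1/3}\|E\delta-\theta\|^2\ge\int y'^2.\tag{5.1}$$

For the variance, (2.3) implies the exact relation

$$h-SZ=\sum_j(u_j+v_j-2)\lambda_jSa_j.$$

Here $|u_j+v_j-2|\le Q_j+2\varepsilon_j$. By Lemma 3.2(ii) and Theorem 2.1,

$$\sum_iE|h_i-(SZ)_i|\le C(1+\sqrt B)N=O(p^{1/2}).$$

With $i=\lceil pt\rceil$, the function $t\mapsto p^{1/3}E|h_i-(SZ)_i|$ thus tends to zero in $L^1(0,1)$, and almost everywhere along a subsequence. The variable $(SZ)_i$ is centered normal with variance $\|Se_i\|^2$. Lemma 5.1 and lower semicontinuity of variance under convergence in distribution give

$$\liminf p^{2/3}\operatorname{Var}(\delta_{\lceil pt\rceil})\ge\frac1{4y(t)}\quad\text{for almost every }t.$$

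Integrate by Fatou's lemma and add (5.1). The result is $\lim p^{-1/3}R\ge\mathcal I(y)\ge\mathcal I(y_*)$. $\square$

### 5.2. Comparison with the REML estimator

Write $V=\theta_p-\theta_1$. We use the following bound of Zhang [13], valid for all $\theta\in\mathcal M$:

$$R(\theta,\delta^{\rm ML})\le C\{p^{1/3}V^{2/3}+\log(ep)\}.\tag{5.2}$$

**Theorem 5.2.** *Let $p\ge2$.*

(i) *For every $\theta\in\mathcal M$, $R(\theta,\delta^{\rm GB})\ge cp/(1+V^2)$. Hence $R(\theta,\delta^{\rm GB})/R(\theta,\delta^{\rm ML})\to\infty$ whenever $p\to\infty$ and $V=o(p^{1/4})$.*

(ii) *If $\theta_i=\beta i$ with $1/p\le\beta\le1$, then*

$$R(\theta,\delta^{\rm GB})\asymp\beta^{-1}+p\beta,\qquad R(\theta,\delta^{\rm ML})\asymp p\beta^{2/3}.$$

*In this range, the ratio of the first risk to the second tends to infinity if $p^{3/5}\beta\to0$. It tends to zero if $p^{3/5}\beta\to\infty$ and $\beta\to0$.*

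**Proof.** By (3.2), $p-1\le B+V\sqrt{pB}$. Thus $B\ge cp/(1+V^2)$, and (i) follows from Theorem 3.1 and (5.2).

For (ii), (3.1) at a maximum of $\lambda$ shows that $\beta\lambda_j\le1$ for all $j$. It also shows that $\lambda$ minimizes, over positive vectors, the convex function

$$\tfrac12\|A^\top\lambda\|^2+\sum_j\{\beta\lambda_j-1-\log(\beta\lambda_j)\},$$

all of whose terms are nonnegative. Comparison with the vector having entries $\min(j,p-j,1/\beta)$ gives $B\le6/\beta$.

By (3.2), $B=\sum_j(1-\beta\lambda_j)$. If $B<1/(4\beta)$, then $\beta\lambda_j\le\beta\sqrt{jB}\le1/2$ for $j\le1/\beta$. This would imply $B\ge\frac12\min(\lfloor1/\beta\rfloor,p-1)\ge1/(4\beta)$, a contradiction. Hence $B\asymp1/\beta$. Also $(p-1)\beta\le L\le p\beta+2\sqrt B$, so Theorem 3.1 gives the first estimate.

The upper bound for $\delta^{\rm ML}$ follows from (5.2). For the lower bound, let $m=\lceil\beta^{-2/3}\rceil$ and $i\ge m$. In the formula $\delta_i^{\rm ML}=\max_{a\le i}\min_{b\ge i}\bar X_{[a,b]}$, where $\bar X_{[a,b]}$ is the average of $X_a,\dots,X_b$, choose $a=i-m+1$. Embed the partial sums of the noise in a Brownian motion and rescale time by $m$. Since $1\le\beta m^{3/2}\le3$, we obtain

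$$\sqrt m(\delta_i^{\rm ML}-\theta_i)\ge\inf_{t\ge1}\{\mathcal W(t)/t+t/2-3\}$$

for a standard Brownian motion $\mathcal W$. The right side exceeds one with a fixed positive probability. Hence $R(\theta,\delta^{\rm ML})\ge c(p-m+1)/m\ge cp\beta^{2/3}$. $\square$

**Remark 5.1.** Each of the two estimators can thus beat the other by a power of $p$. For example, their risks are of orders $p$ and $p^{1/3}$ at $\beta=1/p$, and of orders $p^{1/2}$ and $p^{2/3}$ at $\beta=p^{-1/2}$. For the other cones of [12], the bounds of Section 2 apply, but we do not prove a matching risk formula.

## Appendix A. Proofs

### A.1. Proof of Lemma 3.1

Fix $0<\alpha\le1/2$ and $K\ge2$. Partition $\{1,\dots,p-1\}$ into successive blocks $[a,b)$, where $b$ is the first index after $a$ with $|\lambda_b-\lambda_a|>\alpha\lambda_a$. Such an index exists because $\lambda_p=0$. A block with $\lambda_a\ge K$ contributes at least

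$$\frac{\alpha^2\lambda_a^2}{b-a}+\frac{b-a}{8\lambda_a}\ge\alpha\sqrt{K/2}$$

to $F$. The number $M$ of blocks therefore satisfies

$$M\le n_K+\sqrt2F/(\alpha\sqrt K).\tag{A.1}$$

From $H=\sum_j\lambda_j^2a_ja_j^\top$, delete the term $j=b-1$ for each block. By eigenvalue interlacing, this changes $\operatorname{tr}(I+H)^{-r}$ by at most $M$, for $r=1,2$. What remains is the direct sum of a $1\times1$ zero matrix and weighted Laplacians of paths. The Laplacian for $[a,b)$ lies between those with constant weights $(1\pm\alpha)^2\lambda_a^2$.

A path with $n$ vertices and constant weight $\mu^2$ has eigenvalues $4\mu^2\sin^2(\pi k/(2n))$, $0\le k<n$. Its contribution to the trace is thus within one of $n\varphi_r(\mu)$, where

$$\varphi_r(\mu)=\int_0^1\{1+4\mu^2\sin^2(\pi t/2)\}^{-r}\,dt.$$

Since $|\mu\varphi_r'(\mu)|\le2r\varphi_r(\mu)$, we obtain

$$\Big|\operatorname{tr}S^r-\sum_{j=1}^{p-1}\varphi_r(\lambda_j)\Big|\le C\alpha\sum_{j=1}^{p-1}\varphi_r(\lambda_j)+CM.\tag{A.2}$$

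Explicitly, $\varphi_1(\mu)=(1+4\mu^2)^{-1/2}$ and $\varphi_2(\mu)=(1+2\mu^2)(1+4\mu^2)^{-3/2}$. Both are at most $\min(1,1/\mu)$, and $4\mu\varphi_2(\mu)\to1$ as $\mu\to\infty$.

Part (i) follows from (A.1), (A.2) and $n_K\le2+KL$, with $\alpha=1/2$. Part (ii) follows by taking first $\alpha$ small and then $K$ large. $\square$

### A.2. Proof of Lemma 3.2

Let $z=(I+\Lambda AA^\top\Lambda)^{-1}e_j$ and $\psi=\Lambda z$, with $\psi_0=\psi_p=0$. Then

$$\lambda_jSa_j=A^\top\psi,\qquad z_j=\|z\|^2+\|A^\top\psi\|^2.$$

In particular, $\sigma_j^2\le z_j\le1$.

Under the assumptions of (i), $j+m<p$, and $|\psi_k-\psi_j|\le\sqrt{mz_j}$ for $j\le k\le j+m$. If $\sqrt{mz_j}\le\psi_j/2$, then $z_k\ge z_j/3$ on this window, so $z_j\ge mz_j^2/9$. Otherwise, $z_j\le4m/\lambda_j^2\le4/m$. In both cases $z_j\le9/m$, which proves (i).

Next, $(\Lambda^{-2}+AA^\top)\psi=e_j/\lambda_j$. The discrete maximum principle gives $\psi\ge0$. For $k\ne j$, the second difference of $\psi$ at $k$ is $\psi_k/\lambda_k^2\ge0$. Thus $\psi$ increases up to $j$ and decreases afterwards, and

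$$\|A^\top\psi\|_1=2\psi_j=2\lambda_jz_j.$$

Let $m=\lfloor\lambda_j/(2+2\sqrt B)\rfloor$. If $m=0$, then (ii) follows from $z_j\le1$. If $m\ge1$, then $\sqrt{mB}\le\lambda_j/2$, so the assumptions of (i) hold. Hence $2\lambda_jz_j\le18\lambda_j/m\le72(1+\sqrt B)$. $\square$

### A.3. Proof of Lemma 5.1

Put $n=p^{2/3}$, and let $G_p$ be piecewise linear with $G_p((k-i)/n)=n(Se_i)_k$. Let $b_p$ equal $\lambda_k/n$ between the $k$th and $(k+1)$th nodes. Then $b_p\to y(t)$ uniformly on bounded intervals.

The equation $(I+H)Se_i=e_i$ gives

$$G_p(0)=n\|Se_i\|^2+\int b_p^2G_p'^2,$$

and $\int G_p^2\le n\|Se_i\|^2$. Since $G_p(0)^2\le C\int_{-1}^1(G_p^2+G_p'^2)$, all these quantities are bounded.

Every subsequence therefore has a further subsequence converging weakly in $H^1_{\rm loc}$, and locally uniformly, to some $G\in H^1(\mathbb R)$. Testing the equation against the node values of a smooth, compactly supported function $\varphi$ gives in the limit

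$$\int G\varphi+y(t)^2\int G'\varphi'=\varphi(0).$$

The unique solution in $H^1(\mathbb R)$ is $G(s)=e^{-|s|/y(t)}/\{2y(t)\}$. Hence

$$\liminf n\|Se_i\|^2\ge\int G^2=\frac1{4y(t)}.\qquad\square$$

## References

[1] A. Barvinok, J.A. Hartigan, Maximum entropy Gaussian approximations for the number of integer points and volumes of polytopes, Adv. Appl. Math. 45 (2010) 252–289.

[2] A. Barvinok, M. Rudelson, A quick estimate for the volume of a polyhedron, arXiv:2112.06322.

[3] P.J. Bickel, Minimax estimation of the mean of a normal distribution when the parameter space is restricted, Ann. Statist. 9 (1981) 1301–1309.

[4] H.J. Brascamp, E.H. Lieb, On extensions of the Brunn–Minkowski and Prékopa–Leindler theorems, including inequalities for log concave functions, and with an application to the diffusion equation, J. Funct. Anal. 22 (1976) 366–389.

[5] S. Chatterjee, A new perspective on least squares under convex constraint, Ann. Statist. 42 (2014) 2340–2381.

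[6] A. Gelman, Bayesian model-building by pure thought: some principles and examples, Statist. Sinica 6 (1996) 215–232.

[7] J.A. Hartigan, Uniform priors on convex sets improve risk, Statist. Probab. Lett. 67 (2004) 285–288.

[8] R. Jordan, D. Kinderlehrer, F. Otto, The variational formulation of the Fokker–Planck equation, SIAM J. Math. Anal. 29 (1998) 1–17.

[9] M. Katz, Admissible and minimax estimates of parameters in truncated spaces, Ann. Math. Statist. 32 (1961) 136–142.

[10] É. Marchand, W.E. Strawderman, A unified minimax result for restricted parameter spaces, Bernoulli 18 (2012) 635–643.

[11] D. Matthes, H. Osberger, Convergence of a variational Lagrangian scheme for a nonlinear drift diffusion equation, ESAIM Math. Model. Numer. Anal. 48 (2014) 697–726.

[12] H. Tsukuma, T. Kubokawa, Stein's phenomenon in estimation of means restricted to a polyhedral convex cone, J. Multivariate Anal. 99 (2008) 141–164.

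[13] C.-H. Zhang, Risk bounds in isotonic regression, Ann. Statist. 30 (2002) 528–555.

[14] S. Zhou, P. Ray, D. Pati, A. Bhattacharya, Mass-shifting phenomenon of truncated multivariate normal priors, preprint, Texas A&M University, 2020.
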